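\documentclass[a4paper,reqno,11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{no}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{On fractional queues with catastrophes and state-dependent orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the fractional $M/M/1$ queue with catastrophes, one fractional order governs the waiting times in all states. We allow the order $\alpha_n\in(0,1]$, as well as the rates, to depend on the number $n$ of customers. For non-explosive rates we obtain the state probabilities, from any initial state, as a single integral built from continued fractions. If the busy cycle of the underlying Markov queue has an exponential moment, we approximate them in total variation, as $t\to\infty$, by an explicit law. This requires no condition on the orders. For constant rates and a positive recurrent Markov queue with stationary law $\pi$, we give a necessary and sufficient condition under which that law can be replaced by the one proportional to $\pi_nt^{-\alpha_n}$. In the same case we find the mean and the variance at large times, and an integral test for the possible speeds of growth of the queue.
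\end{abstract}

\maketitle

\section{Introduction}

A queueing model describes customers who reach a service station at random times, wait, and are served. Its basic quantities are the state probabilities, which give the law of the number of customers at time $t$. When the station is exposed to failures that remove all the customers at once, one speaks of a queue with catastrophes. For the $M/M/1$ queue with catastrophes, the state probabilities can be found in \cite{kumar}.

Fractional queues have Mittag-Leffler waiting times in place of exponential ones. They were introduced by Cahoy, Polito and Phoha \cite{cpp}, and catastrophes were added by Ascione, Leonenko and Pirozzi \cite{alp}. Souza and Rodriguez \cite[Theorems 2.1 and 2.2]{sr} represented the fractional $M/M/1$ queue with catastrophes as a time change of the Markov one. From this they derived its state probabilities, for any initial state, as iterated integrals of Bessel series against a Wright function. More recently, Kataria and Pote \cite{kp} treated birth--death processes with catastrophes under inverse stable and inverse tempered stable clocks. They expressed the Laplace transforms of the state probabilities through those of the process without catastrophes, and solved the linear case. In all these works the clock is the same in every state. This excludes, for instance, a system whose delays acquire heavier tails as it becomes congested.

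State-dependent orders have been studied in other settings. Counting processes are treated in \cite{gop}, and the time-change construction and Kolmogorov equations for general chains are due to \cite{ort,rt}. It has been observed that such processes gather where the order is smallest \cite{ff}. Savov and Toaldo \cite{st} proved this for a time-changed Brownian motion, under conditions on the order. For a diffusion on a bounded interval with an increasing order, Fedotov and Han \cite{fh} found the asymptotic profile by a formal Laplace transform computation. The weights $t^{-\alpha_n}$ and the gamma factor that occur below have their counterparts in that work.

Our aim is to remove the assumption of a single order from the theorem of \cite{sr} on state probabilities. The orders may form any sequence in $(0,1]$. In particular, they may oscillate and their infimum may be zero. Theorem \ref{exact} gives the state probabilities for all non-explosive rates. Theorem \ref{main} shows that, if the busy cycle of the Markov queue has an exponential moment, then no inversion integral is needed at large times: the law of the queue is approximated in total variation by an explicit law. It follows that the number of customers tends to infinity in probability, in spite of the catastrophes, exactly when there is no smallest order. For a positive recurrent $M/M/1$ queue with catastrophes we go further. We determine exactly the sequences of orders for which the profile suggested by \cite{fh} is correct, and it is not always correct. We also obtain the mean and the variance at large times, and we characterize the speeds of growth that can be reached. As far as we know these results are new. The representation in Theorem \ref{rep} is not, and it is included to make the paper self-contained.

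Section 2 contains the model, its exact state probabilities and their behavior at large times. Section 3 is devoted to constant rates, and Section 4 concludes.

\section{The model and results}

Let $\{X_u\}_{u\ge0}$ be the Markov chain on $\{0,1,2,\dots\}$ that moves from $n$ to $n+1$ at rate $\lambda_n>0$ (an arrival). For $n\geq1$ it also moves from $n$ to $n-1$ at rate $\mu_n>0$ (a service), and from $n$ to $0$ at rate $\xi_n\ge0$ (a catastrophe). We put $\mu_0=\xi_0=0$ and $\theta_n:=\lambda_n+\mu_n+\xi_n$. Let $0=J_0<J_1<\cdots$ be the jump times, and let $p_{i,k}$ be the transition probabilities of the jump chain. We always assume that the chain is non-explosive, that is, $J_k\to\infty$.

Fix a sequence $\alpha=(\alpha_n)_{n\ge0}$ in $(0,1]$ and let $\alpha_*:=\inf_n\alpha_n$. Complex powers are principal, and $\|\cdot\|$ is the $\ell^1$ norm. A symbol without its last index denotes a vector, as in $P^\alpha_i(t)=(P^\alpha_{i,n}(t))_{n\ge0}$. Constants $c,C>0$ may depend on the model and on the initial state $i$.

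\begin{defn}
The state probabilities of the fractional queue with catastrophes and orders $\alpha$ are the functions $P^\alpha_{i,n}(t)$, continuous in $t$ and bounded in $(i,t)$, such that
\begin{equation}\label{back}
D^{\alpha_i}_tP^\alpha_{i,n}=\lambda_iP^\alpha_{i+1,n}+\mu_iP^\alpha_{i-1,n}+\xi_iP^\alpha_{0,n}-\theta_iP^\alpha_{i,n},\qquad P^\alpha_{i,n}(0)=\delta_{i,n}.
\end{equation}
Here $D_t^a$ is the Caputo derivative, and $D^a_tf=g$ is understood in the integrated form $f(t)=f(0)+\Gamma(a)^{-1}\int_0^t(t-v)^{a-1}g(v)\,dv$.
\end{defn}

We use the backward equations because they keep their form when the order varies; see \cite{rt} for the forward ones.

\subsection{Representation and exact state probabilities}

Let $B^{(n)}$, $n\ge0$, be independent $\alpha_n$-stable subordinators, independent of $X$, with $B^{(n)}(u)=u$ if $\alpha_n=1$. Define
\[
B_u:=\sum_{n\ge0}B^{(n)}\Big(\int_0^u\one_{\{X_v=n\}}dv\Big),\qquad C_t:=\inf\{u:B_u>t\},\qquad A_u(s):=\int_0^us^{\alpha_{X_v}}dv,
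\]
and $X^\alpha_t:=X_{C_t}$. If all the orders are equal, then $B$ is a stable subordinator independent of $X$. For constant rates, $X^\alpha$ is then the process of \cite[Theorem 2.1]{sr}.

\begin{teo}[see \cite{ort,rt}]\label{rep}
The system \eqref{back} has exactly one bounded continuous solution, namely $P^\alpha_{i,n}(t)=\PP_i(X^\alpha_t=n)$. For $\Re s>0$,
\begin{equation}\label{fk}
H_{i,n}(s):=s\int_0^\infty e^{-st}P^\alpha_{i,n}(t)\,dt=s^{\alpha_n}\,\E_i\int_0^\infty e^{-A_u(s)}\one_{\{X_u=n\}}\,du.
\end{equation}
\end{teo}

\begin{proof}
Let $T_k:=B_{J_k}$. The process $B$ is strictly increasing and almost surely continuous at each $J_k$, so $X^\alpha_t=X_{J_k}$ for $T_k\le t<T_{k+1}$. Given $X$, the increments of $(T_k)$ are independent and $\E[e^{-sT_k}\mid X]=e^{-A_{J_k}(s)}$. Taking $s=1$ shows that $T_k\to\infty$. Thus $X^\alpha$ has the jump chain of $X$, and its waiting time in $i$ has Laplace transform $\theta_i/(\theta_i+s^{\alpha_i})$. The corresponding distribution function is $F_i(t)=1-E_{\alpha_i}(-\theta_it^{\alpha_i})$, where $E_a(x)=\sum_{k\ge0}x^k/\Gamma(ak+1)$. Conditioning on the first jump, we see that the probabilities $\PP_i(X^\alpha_t=n)$ solve
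\begin{equation}\label{ren}
P^\alpha_{i,n}(t)=\delta_{i,n}(1-F_i(t))+\int_0^tF_i'(t-v)\sum_kp_{i,k}P^\alpha_{k,n}(v)\,dv.
\end{equation}
In particular they are continuous. For bounded continuous functions, both \eqref{back} and \eqref{ren} are equivalent to
\begin{equation}\label{lt}
(s^{\alpha_i}+\theta_i)H_{i,n}(s)=s^{\alpha_i}\delta_{i,n}+\theta_i\sum_kp_{i,k}H_{k,n}(s).
\end{equation}
Iterating \eqref{ren} $k$ times bounds the difference of two such solutions by $C\,\PP_i(T_k\le t)$, which tends to $0$. Finally,
\[
H_{i,n}(s)=\E_i\sum_k\one_{\{X_{J_k}=n\}}\big(e^{-sT_k}-e^{-sT_{k+1}}\big),
\]
and conditioning on $X$ gives \eqref{fk}.
\end{proof}

To compute \eqref{fk} we use the classical link between birth--death paths and continued fractions; see \cite{fg}. For $k\ge1$ let
\begin{equation}\label{cf}
G_k(s):=\cfrac{1}{s^{\alpha_k}+\theta_k-\cfrac{\lambda_k\mu_{k+1}}{s^{\alpha_{k+1}}+\theta_{k+1}-\cfrac{\lambda_{k+1}\mu_{k+2}}{s^{\alpha_{k+2}}+\theta_{k+2}-\cdots}}}\,.
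\end{equation}
For $n\ge0$ and $i\ge1$ let
\begin{align}
w_n(s)&:=s^{\alpha_n}\prod_{j=1}^n\lambda_{j-1}G_j(s),\qquad W(s):=\sum_{n\ge0}w_n(s),\label{w}\\
K_{i,n}(s)&:=s^{\alpha_n}\sum_{k=1}^{\min(i,n)}G_k(s)\prod_{j=k+1}^i\mu_jG_j(s)\prod_{j=k+1}^n\lambda_{j-1}G_j(s).\label{Kexp}
\end{align}

\begin{teo}\label{exact}
Let the rates be non-explosive and let $\alpha$ be any sequence in $(0,1]$. For $\Re s>0$ the fractions \eqref{cf} converge, $W(s)\ne0$, and
\begin{equation}\label{Hexp}
H_{0,n}=\frac{w_n}{W},\qquad H_{i,n}=K_{i,n}+\Big(1-\sum_{m\geq0}K_{i,m}\Big)\frac{w_n}{W}\quad(i\ge1).
\end{equation}
For all $i,n\ge0$ and $t>0$,
\begin{equation}\label{inv}
P^\alpha_{i,n}(t)=\delta_{i,n}E_{\alpha_i}(-\theta_it^{\alpha_i})+\frac1{2\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}e^{st}\Big[H_{i,n}(s)-\frac{\delta_{i,n}s^{\alpha_i}}{s^{\alpha_i}+\theta_i}\Big]\frac{ds}{s}.
\end{equation}
The series and the integral converge absolutely.
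\end{teo}

\begin{proof}
Let $\tau:=\inf\{u\ge J_1:X_u=0\}$. For every $i\ge0$ consider
\begin{equation}\label{K}
K_{i,n}(s)=s^{\alpha_n}\,\E_i\int_0^\tau e^{-A_u(s)}\one_{\{X_u=n\}}du.
\end{equation}
We check below that this agrees with \eqref{Kexp} when $i\ge1$. For $0<a\le1$ we have $\Re s^a\ge|s|^a\cos(\arg s)$. Hence $\|K_i(s)\|\le1/\cos(\arg s)$, and $\Re A_u(s)\to\infty$ as $u\to\infty$. Summing over $n$,
\begin{equation}\label{kappa}
\kappa_i(s):=\sum_nK_{i,n}(s)=1-\E_i\big[e^{-A_\tau(s)};\tau<\infty\big].
\end{equation}
The last expectation has modulus less than one, so $\kappa_0(s)\neq0$. The strong Markov property at $\tau$, applied in \eqref{fk}, gives $H_i=K_i+(1-\kappa_i)H_0$. Therefore
\begin{equation}\label{regen}
H_0=K_0/\kappa_0,\qquad H_i=K_i+(1-\kappa_i)K_0/\kappa_0.
\end{equation}

We now compute $K_i$. We call a quantity discounted when what happens at time $u$ receives the weight $e^{-A_u(s)}$ and the expectation is taken. All the sums below converge absolutely, as one sees by replacing each $s^{\alpha_j}$ with its real part. A sojourn in $j$ that starts at time $0$ has discounted length $1/(s^{\alpha_j}+\theta_j)$. It ends with an arrival with discounted probability $\lambda_j/(s^{\alpha_j}+\theta_j)$, and similarly for a service. So the discounted numbers of arrivals and services in state $j$ are $\lambda_j$ and $\mu_j$ times the discounted time in $j$.

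For $k\ge1$ let $\zeta_k:=\inf\{u:X_u<k\}$ and, for the moment, define
\begin{equation}\label{G}
G_k(s)=\E_k\int_0^{\zeta_k}e^{-A_u(s)}\one_{\{X_u=k\}}du.
\end{equation}
For $j\ge2$ we then have $\E_j[e^{-A_{\zeta_j}(s)};\zeta_j<\infty,\,X_{\zeta_j}=j-1]=\mu_jG_j$. The first jump from $k$ gives
\[
(s^{\alpha_k}+\theta_k)G_k=1+\lambda_k\mu_{k+1}G_{k+1}G_k.
\]
If the chain is also stopped on reaching $N+1$, the same recursion holds for $k\le N$ with $G_{N+1}$ replaced by $0$. The stopped quantities are thus the convergents of \eqref{cf}, and they tend to \eqref{G} by dominated convergence.

Start the chain at $k\geq 1$, stop it at $\zeta_k$, and let $j>k$. Every visit to $j$ belongs to an excursion in $\{j,j+1,\dots\}$ that begins with an arrival in state $j-1$. Hence the discounted time in $j$ is $\lambda_{j-1}G_j$ times the discounted time in $j-1$. The discounted time in $n\ge k$ is therefore $G_k\prod_{j=k+1}^n\lambda_{j-1}G_j$. The same argument, for the chain started at $0$ and stopped at $\tau$, gives
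\begin{equation}\label{K0}
K_{0,n}(s)=\frac{w_n(s)}{\lambda_0+s^{\alpha_0}}.
\end{equation}
If the chain starts at $i\ge1$, we split $[0,\tau)$ according to the value $k\in\{1,\dots,i\}$ of the running minimum. This value is reached with discounted probability $\prod_{j=k+1}^i\mu_jG_j$, and it is kept until $\zeta_k$. This proves \eqref{Kexp}, and \eqref{Hexp} follows from \eqref{regen} and \eqref{K0}.

It remains to invert. The strong Markov property at the hitting time of $n$ gives $|H_{k,n}|\le|H_{n,n}|$. By \eqref{lt} with $i=n$,
\[
|H_{n,n}(s)|\le\frac{|s|^{\alpha_n}}{(\theta_n^2+|s|^{2\alpha_n})^{1/2}-\theta_n},
\]
which is bounded on $\Re s=1$. By \eqref{lt} again, the bracket in \eqref{inv} is $O(|s|^{-\alpha_i})$. The integral thus converges absolutely, and \eqref{inv} is the Fourier inversion formula for the continuous integral term of \eqref{ren}.
\end{proof}

\begin{no}
Take constant rates $\lambda,\mu,\xi$ and suppose that $\alpha_n=a$ for $n\ge N$. Put $\sigma=s^a$. Then $\lambda G_k=r$ for $k\ge\max(N,1)$, where $r$ is the root of smaller modulus of $\mu r^2-(\sigma+\lambda+\mu+\xi)r+\lambda=0$. All the series have geometric tails, so the integrand in \eqref{inv} is elementary. The model of \cite{sr} is the case $N=0$, in which
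\[
H_{i,n}(s)=\frac{\sigma}{\lambda}\sum_{k=1}^{\min(i,n)}\Big(\frac\mu\lambda\Big)^{i-k}r^{i+n-2k+1}+\frac{\xi+\sigma(\mu r/\lambda)^i}{\sigma+\xi}\,(1-r)r^n.
\]
This is the transform of the Markov queue evaluated at $\sigma$, and \eqref{inv} recovers the probabilities of \cite[Theorem 2.2]{sr}.
\end{no}

\subsection{State probabilities at large times}

From now on we assume that the busy cycle of the Markov queue has an exponential moment:
\begin{equation}\label{hyp}
\E_0[e^{\eta\tau}]<\infty\quad\text{for some }\eta>0.
\end{equation}
This holds whenever $\inf_{n\ge1}\xi_n>0$, because the time needed to empty the system is then dominated by an exponential variable. It also holds for the $M/M/1$ queue with $\lambda<\mu$. Condition \eqref{hyp} forces $\eta<\lambda_0$. It also gives $\E_i[e^{\eta\tau}]<\infty$ for every $i$, since a cycle may begin with $i$ arrivals. Let $\bar\tau:=\E_0[\tau]$. The stationary law of $X$ is given by $\pi_n=\bar\tau^{-1}\E_0\int_0^\tau\one_{\{X_u=n\}}du$. We define two probability laws by
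\[
R_n(t):=\frac{w_n(1/t)}{W(1/t)},\qquad \nu_n(t):=\frac{\pi_nt^{-\alpha_n}}{Z(t)},\qquad\text{where } Z(t):=\sum_{m\ge0}\pi_mt^{-\alpha_m}.
\]

\begin{teo}\label{main}
Assume \eqref{hyp}, let $\alpha$ be any sequence in $(0,1]$, and fix $i\ge0$. Then, as $t\to\infty$:
\begin{enumerate}
\item[(a)] $\sum_{n\ge0}|P^\alpha_{i,n}(t)-R_n(t)|\to0$;
\item[(b)] $P^\alpha_{i,n}(t)/R_n(t)\to1/\Gamma(1+\alpha_*-\alpha_n)$ for each $n$, where $1/\Gamma(0)=0$;
\item[(c)] if $\alpha_*>0$, then (a) and (b) also hold with $\nu_n(t)$ in place of $R_n(t)$.
\end{enumerate}
\end{teo}

The laws $R(t)$ need not converge, and the state probabilities need not be monotone in $t$. We therefore continue the transform past the imaginary axis and use a Hankel contour, as in singularity analysis \cite{fo}. The proof rests on two lemmas.

We write $\kappa:=\kappa_0$. By \eqref{kappa}, this function is increasing and at most one on $(0,\infty)$. For $0<s\le1$, formula \eqref{K} gives
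\begin{equation}\label{two}
0<K_{0,n}(1)\,s^{\alpha_n}\le K_{0,n}(s)\le\bar\tau\pi_ns^{\alpha_n}.
\end{equation}
Hence for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that
\begin{equation}\label{kb}
c_\varepsilon s^{\alpha_*+\varepsilon}\le\kappa(s)\le\bar\tau s^{\alpha_*},\qquad0<s\le1.
\end{equation}

Let $\mathcal S:=\{s\ne0:|\arg s|<3\pi/4\}$. For $0<a\le1$ and $0<b\le1$ we have
\begin{align}
\Re s^a&\ge-\sqrt b&&\text{if }\Re s\ge-b,\ s\notin(-\infty,0],\label{i1}\\
\Re s^a&\ge\tfrac13|s|^a-2|s|^{1/2}&&\text{if }s\in\mathcal S,\ |s|\le1.\label{i2}
\end{align}
In \eqref{i1} only the case $a>1/2$, $\Re s=-x<0$ needs an argument, and there $\Re s^a\ge|s|^a\cos(\arg s)=-x|s|^{a-1}\ge-x^a$. For \eqref{i2}, use $\cos(3\pi/8)>1/3$ if $a\le1/2$, and $|s|^a\le|s|^{1/2}$ otherwise.

Let $b_0:=\min(1,\eta^2/4)$ and $\Omega:=\{\Re s>-b_0\}\setminus(-\infty,0]$. By \eqref{i1}, formula \eqref{K} makes sense on $\Omega$, with
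\[
|K_{i,n}(s)|\le|s|^{\alpha_n}\,\E_i\int_0^\tau e^{\eta u/2}\one_{\{X_u=n\}}du,
\]
and these expectations are summable in $n$. So $K_i$ is a holomorphic $\ell^1$-valued function on $\Omega$, and \eqref{kappa} holds there. Moreover, on $\Omega$,
\begin{equation}\label{Kb}
\|K_i(s)\|\le C(1+|s|),\qquad|1-\kappa_i(s)|\le C,\qquad\lim_{s\to0}\|K_i(s)\|=0.
\end{equation}

\begin{lema}\label{scal}
We have $\|K_0(s)\|\le C\kappa(|s|)$ for all $s\in\mathcal S$ of small enough modulus. Moreover, locally uniformly in $z\in\mathcal S$,
\begin{equation}\label{rv}
\|K_0(zx)-z^{\alpha_*}K_0(x)\|=o(\kappa(x))\qquad\text{as }x\downarrow0.
\end{equation}
If $\alpha_*>0$, then $\kappa(x)\sim\bar\tau Z(1/x)$ as $x\downarrow0$.
\end{lema}

\begin{proof}
Let $s\in\mathcal S$ and let $x=|s|$ be small. By \eqref{i2},
\begin{align*}
\|K_0(s)\|&\le\E_0\Big[e^{2\sqrt x\,\tau}\int_0^\tau e^{-A_u(x)/3}\,dA_u(x)\Big]\le3\,\E_0\big[e^{2\sqrt x\,\tau}(1-e^{-A_\tau(x)})\big]\\
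&\le3e^2\kappa(x)+3\,\E_0\big[e^{\eta\tau/2};\tau>x^{-1/2}\big].
\end{align*}
The last term is $O(e^{-\eta/(2\sqrt x)})$, which is $o(\kappa(x))$ by \eqref{kb}. This proves the first assertion.

Suppose that $\alpha_*>0$. We have $\E_0[A_\tau(x)]=\bar\tau Z(1/x)$ and $A_\tau(x)\le\tau x^{\alpha_*}$. Since $y-y^2/2\le1-e^{-y}\le y$ for $y\ge0$, we get from \eqref{kb} that
\[
0\le\bar\tau Z(1/x)-\kappa(x)\le\tfrac12x^{2\alpha_*}\E_0[\tau^2]=o(\kappa(x)).
\]
This is the last assertion.

We next prove \eqref{rv} for real $z\ge1$ and any $\alpha_*\geq0$. Let $v_n:=K_{0,n}(zx)-z^{\alpha_*}K_{0,n}(x)$. As $A_u(zx)\ge A_u(x)$, we have $K_{0,n}(zx)\le z^{\alpha_n}K_{0,n}(x)$. Separating the states with $\alpha_n>\alpha_*+\varepsilon$ and using \eqref{two},
\[
\sum_nv_n^+\le(z^{\alpha_*+\varepsilon}-z^{\alpha_*})\kappa(x)+z\bar\tau x^{\alpha_*+\varepsilon}.
\]
By \eqref{kb}, and because $\varepsilon$ is arbitrary, $\sum_nv_n^+=o(\kappa(x))$. On the other hand,
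\[
\sum_nv_n=\kappa(zx)-z^{\alpha_*}\kappa(x)\ge-o(\kappa(x)).
\]
For $\alpha_*=0$ this holds because $\kappa$ is increasing. For $\alpha_*>0$ it follows from the previous paragraph and from $Z(1/(zx))\ge z^{\alpha_*}Z(1/x)$. Thus $\|v\|=2\sum_nv_n^+-\sum_nv_n=o(\kappa(x))$.

Finally, take $x_k\downarrow0$, unit vectors $y_k\in\ell^\infty$, and $z_0>1$. For large $k$ the functions
\[
z\mapsto\langle K_0(zx_k)-z^{\alpha_*}K_0(x_k),y_k\rangle/\kappa(x_k)
\]
are holomorphic on $\mathcal S\cap\{|z|<z_0\}$. They are uniformly bounded there, by the first assertion and the inequality $\kappa(z_0x)\le z_0\kappa(x)$. They tend to $0$ on $[1,z_0)$, so they tend to $0$ locally uniformly by Vitali's theorem. As $x_k$ and $y_k$ are arbitrary, \eqref{rv} follows.
\end{proof}

Let $\gamma$ be the contour, oriented upwards, formed by the rays $\arg z=\pm2\pi/3$, $|z|\ge1$, and the arc $|z|=1$, $|\arg z|\le2\pi/3$. On $\gamma$ we have $|e^z|\le Ce^{-|z|/2}$, and Hankel's formula reads
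\begin{equation}\label{hankel}
\frac1{2\pi\ii}\int_\gamma e^zz^{-\beta}dz=\frac1{\Gamma(\beta)},\qquad\beta\in\mathbb R.
\end{equation}

\begin{lema}\label{cont}
Let $b>0$ be small enough, and put $\mathcal D:=\{s\ne0:\Re s\ge-b,\ |\arg s|\le2\pi/3\}$ and $\gamma_t:=\gamma\cap\{|z|\le2bt\}$. Then $\kappa$ has no zeros in $\mathcal D$, so that \eqref{regen} continues $H_i$ to $\mathcal D$, and
\begin{equation}\label{small}
|\kappa(s)|\ge\kappa(|s|)/2,\qquad\|H_i(s)\|\le C\qquad\text{for }s\in\mathcal D,\ |s|\le2b.
\end{equation}
Furthermore, for large $t$,
\begin{equation}\label{key}
\Big\|P^\alpha_i(t)-\frac1{2\pi\ii}\int_{\gamma_t}e^zH_i(z/t)\frac{dz}z\Big\|\le Ce^{-ct}.
\end{equation}
\end{lema}

\begin{proof}
By Lemma \ref{scal}, $\kappa(zx)/\kappa(x)\to z^{\alpha_*}$ uniformly on the arc of $\gamma$. Together with the first assertion of that lemma and \eqref{Kb}, this gives $\delta\in(0,b_0)$ such that the two bounds in \eqref{small} hold for $0<|s|\le\delta$, $|\arg s|\le2\pi/3$. Let $b\le\delta/2$ be small. If $s\in\mathcal D$ and $|s|\ge\delta$, then the first jump from $0$ and \eqref{i1} give
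\[
|1-\kappa(s)|=\frac{\lambda_0\,|\E_1[e^{-A_\tau(s)}]|}{|\lambda_0+s^{\alpha_0}|}\le\frac{\lambda_0\,\E_1[e^{\sqrt b\,\tau}]}{(\lambda_0^2-2\lambda_0\sqrt b+\delta^{2\alpha_0})^{1/2}}.
\]
The right side is less than one for all small $b$. For such $b$, the function $\kappa$ does not vanish in $\mathcal D$, and $\|H_i(s)\|\le C(1+|s|)$ in $\mathcal D$ by \eqref{Kb}.

This bound gives no decay at infinity, so we smooth before moving the contour. The function $E_a(-x)$ is completely monotone for $x\geq0$ and $0<a\le1$ \cite{pollard}. Hence $F_i'$ is nonincreasing, and \eqref{ren} yields, for $t,h\geq0$,
\[
\|P^\alpha_i(t+h)-P^\alpha_i(t)\|\le F_i(t+h)-F_i(t)+\int_0^t\big(F_i'(v)-F_i'(v+h)\big)dv+F_i(h)=2F_i(h).
\]
Also $F_i(h)\le e\theta_i/(\theta_i+h^{-\alpha_i})\le Ch^{\alpha_i}$ by Markov's inequality. Let $Y$ have density $ye^{-y}$ on $(0,\infty)$, set $P_i^\alpha=0$ on $(-\infty,0)$, and define $\bar P(t):=\E[P^\alpha_i(t-hY)]$. For $0<h\le1\le t$ we get $\|\bar P(t)-P^\alpha_i(t)\|\le Ch^{\alpha_i}$. The function $\bar P$ is continuous, and Fourier inversion gives
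\[
\bar P(t)=\frac1{2\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}\frac{e^{st}H_i(s)}{s(1+hs)^2}\,ds.
\]
For fixed $h$ and $t$ the integrand is $O(|s|^{-2})$ as $|\Im s|\to\infty$ with $-b\le\Re s\le1$. Also $\Re(1+hs)\ge1/2$ in $\mathcal D$. So for $t>1/(2b)$ we may move the contour to the boundary of $\mathcal D\cap\{|s|\ge1/t\}$. This boundary consists of $t^{-1}\gamma_t$ and two half-lines in $\Re s=-b$. The half-lines contribute $O(e^{-bt}/h)$ in norm. On $t^{-1}\gamma_t$, replacing $(1+hs)^{-2}$ by $1$ costs $O(h)$, by \eqref{small}. The choice $h=e^{-bt/2}$ gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Note that $R(t)=K_0(1/t)/\kappa(1/t)$. For fixed $z\in\gamma$, Lemma \ref{scal} gives
\begin{equation}\label{lim}
\Big\|\frac{K_0(z/t)}{\kappa(1/t)}-z^{\alpha_*}R(t)\Big\|\to0,\qquad\frac{\kappa(z/t)}{\kappa(1/t)}\to z^{\alpha_*}.
\end{equation}
Hence $\|H_i(z/t)-R(t)\|\to0$, by \eqref{regen} and \eqref{Kb}. Now (a) follows from \eqref{key} and from \eqref{hankel} with $\beta=1$, since \eqref{small} allows dominated convergence.

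Next fix $n$. By dominated convergence in \eqref{K}, $s^{-\alpha_n}K_{i,n}(s)$ is bounded on $\Omega$ and has a limit as $s\to0$. For $i=0$ the limit is $\bar\tau\pi_n$. As $\kappa(s)$ and $\kappa_i(s)$ tend to $0$, we obtain
\[
H_{i,n}(s)=(\bar\tau\pi_n+o(1))\,s^{\alpha_n}/\kappa(s)\qquad\text{as }s\to0\text{ in }\mathcal D,
\]
where the $o(1)$ term is bounded for $|s|\le2b$. So $H_{i,n}(z/t)/R_n(t)\to z^{\alpha_n-\alpha_*}$ by \eqref{lim}. On $\gamma_t$ this ratio has modulus at most $C|z|$, because $|\kappa(z/t)|\ge\kappa(1/t)/2$. Since $R_n(t)\ge K_{0,n}(1)/t$, the error in \eqref{key} is $o(R_n(t))$. Thus (b) follows from \eqref{hankel} with $\beta=1+\alpha_*-\alpha_n$.

Finally, by \eqref{two}, both $R(t)$ and $\nu(t)$ dominate the vector $K_0(1/t)/(\bar\tau Z(t))$. If $\alpha_*>0$, the mass of this vector tends to one by Lemma \ref{scal}, so $\|R(t)-\nu(t)\|\to0$. In that case we also have $R_n(t)\sim\bar\tau\pi_nt^{-\alpha_n}/\kappa(1/t)\sim\nu_n(t)$. This proves (c).
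\end{proof}

\begin{cor}
Assume \eqref{hyp}. If the set $\{n:\alpha_n=\alpha_*\}$ is not empty, then the law of $X_t^\alpha$ converges in total variation to $\pi$ conditioned on that set. Otherwise $X^\alpha_t\to\infty$ in probability.
\end{cor}

\begin{proof}
In the first case $\alpha_*>0$, and $\nu(t)$ converges to the conditioned law by dominated convergence. In the second case $R_n(t)\to0$ for every $n$, by \eqref{two} and \eqref{kb}.
\end{proof}

\begin{no}
For a constant order, $\nu(t)=\pi$, and Theorem \ref{main} reduces to the known fact that the fractional queue and the Markov queue have the same limit law.
\end{no}

\section{The $M/M/1$ queue with catastrophes}

In this section $\lambda_n=\lambda$ for $n\ge0$, while $\mu_n=\mu$ and $\xi_n=\xi$ for $n\ge1$. We assume that the Markov queue is positive recurrent, that is,
\begin{equation}\label{stable}
\xi>0\quad\text{or}\quad\lambda<\mu.
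\end{equation}
Then \eqref{hyp} holds. Let $\theta:=\lambda+\mu+\xi$ and let $\rho$ be the smaller root of $\mu x^2-\theta x+\lambda=0$. We have $0<\rho<1$. The other root $\lambda/(\mu\rho)$ is at least one, so $q:=\mu\rho^2/\lambda<1$. With $r_k:=\lambda G_k$, formulas \eqref{cf} and \eqref{K0} become
\begin{equation}\label{r}
r_k(s)=\frac{\lambda}{\theta+s^{\alpha_k}-\mu r_{k+1}(s)},\qquad K_{0,n}(s)=\frac{s^{\alpha_n}}{\lambda+s^{\alpha_0}}\prod_{k=1}^nr_k(s).
\end{equation}
The computation of occupation times in the proof of Theorem \ref{exact} also applies without discounting. In that case the convergents of $r_k$ increase to $\rho$, and we recover the known stationary law $\pi_n=(1-\rho)\rho^n$. By \eqref{G} and \eqref{r},
\begin{equation}\label{rb}
\lambda/(\theta+1)\le r_k(s)\le\rho,\qquad0<s\le1.
\end{equation}

\subsection{A criterion for the simpler approximation}

The law $\nu_n(t)\propto\rho^nt^{-\alpha_n}$ is the analogue, for this queue, of the profile in \cite{fh}. The next theorem says exactly when it is correct.

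\begin{teo}\label{crit}
Consider constant rates satisfying \eqref{stable}, any orders in $(0,1]$, and any $i\geq0$. Then $\sum_n|P^\alpha_{i,n}(t)-\nu_n(t)|\to0$ as $t\to\infty$ if and only if
\begin{equation}\label{cond}
\Delta_n:=\min_{0\le m<n}\frac{\alpha_m}{(n-m)\alpha_n}\longrightarrow0\qquad\text{as }n\to\infty.
\end{equation}
\end{teo}

\begin{proof}
By Theorem \ref{main}, we must decide when $\|R(t)-\nu(t)\|\to0$. For $t\ge1$ put $\sigma_k:=t^{-\alpha_k}$, $d_k:=1-r_k(1/t)/\rho\in[0,1)$ and $y_n:=\prod_{k=1}^n(1-d_k)$. Then
\begin{equation}\label{tilt}
R_n(t)=\frac{\nu_n(t)y_n}{\sum_m\nu_m(t)y_m},\qquad1=y_0\ge y_1\ge\cdots.
\end{equation}
Subtracting $\lambda/\rho=\theta-\mu\rho$ from $\lambda/r_k=\theta+\sigma_k-\mu r_{k+1}$ gives $d_k=(r_k/\lambda)(\sigma_k+\mu\rho\,d_{k+1})$. We iterate this identity and use \eqref{rb}. For every $n\ge k$ we obtain
\begin{equation}\label{d}
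\Big(\frac{\mu\rho}{\theta+1}\Big)^{n-k}\frac{\sigma_n}{\theta+1}\le d_k\le\frac\rho\lambda\sum_{j\ge k}q^{j-k}\sigma_j.
\end{equation}

\emph{Sufficiency.} Assume \eqref{cond} and fix $\varepsilon>0$. Since $Z(t)\to0$, for large $t$ there is a largest integer $N=N(t,\varepsilon)$ with $\pi_N\ge\varepsilon Z(t)$. We claim that
\begin{equation}\label{claim}
\max_{n\le N(t,\varepsilon)}\sigma_n\to0\qquad\text{as }t\to\infty.
\end{equation}
Let $n=n(t)$ attain the maximum, and suppose that $\sigma_n\ge c>0$ along a sequence $t\to\infty$. Along this sequence $\alpha_n\to0$, so $n\to\infty$. Let $m<n$ attain the minimum in \eqref{cond}. Since $\alpha_m\ge\alpha_n$, we have $n-m\ge1/\Delta_n\to\infty$. Moreover $\pi_m\sigma_m\le Z(t)\le\pi_n/\varepsilon$, and therefore
\[
\rho^{n-m}/\varepsilon\ge\sigma_m=\sigma_n^{\Delta_n(n-m)}\ge c^{\Delta_n(n-m)}.
\]
Taking $(n-m)$-th roots and passing to the limit gives $\rho\ge1$, a contradiction. This proves \eqref{claim}.

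By \eqref{d},
\[
1-y_N\le\sum_{k=1}^Nd_k\le\frac{\rho}{\lambda(1-q)}\Big(\sum_{l=0}^N\sigma_{N-l}+\sum_{l\ge1}q^l\sigma_{N+l}\Big).
\]
For each fixed $l$ the terms on the right tend to $0$, by \eqref{claim} and because $N(t,\varepsilon\rho^l)=N+l$. Also $\sigma_{N-l}\le Z(t)/\pi_{N-l}\le\rho^l/\varepsilon$ and $\sigma_{N+l}\le1$. So $y_N\to1$ by dominated convergence. Furthermore,
\[
\sum_{n>N}\nu_n(t)\le\sum_{n>N}\frac{\pi_n}{Z(t)}\le\frac{\varepsilon}{1-\rho}.
\]
As $\varepsilon$ is arbitrary, $\sum_n\nu_n(t)y_n\to1$. By \eqref{tilt}, $\|R(t)-\nu(t)\|\le2(1-\sum_n\nu_n(t)y_n)\to0$.

\emph{Necessity.} Suppose that $\Delta_n\ge\Delta>0$ for infinitely many $n$. Fix an integer $l\ge2/\Delta$, and then $c\in(0,1)$ such that $\sum_{j\ge l}\rho^{-j}c^{\Delta j/2}\le1$. Take a large $n$ with $\Delta_n\ge\Delta$, put $k:=n-l+1$, and define $t_n$ by $t_n^{-\alpha_n}=c$. For $l\le j\le n$,
\[
\frac{\nu_{n-j}(t_n)}{\nu_n(t_n)}\le\rho^{-j}c^{\Delta j-1}\le\rho^{-j}c^{\Delta j/2}.
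\]
Hence $\sum_{m<k}\nu_m(t_n)\le\nu_n(t_n)$, and so $\sum_{m\ge k}\nu_m(t_n)\ge1/2$. At $t=1$ this tail equals $\rho^k<1/2$. By continuity it equals $1/2$ at some $t_n'\in(1,t_n]$. Then $Z(t_n')\le2\rho^k$, so $t'_n\to\infty$ as $n\to\infty$.

At time $t_n'$ we have $\sigma_n\ge c$. By \eqref{d}, $d_k\ge c'$ for some $c'\in(0,1)$ that does not depend on $n$. By \eqref{tilt},
\[
\frac{\sum_{m\ge k}R_m(t_n')}{\sum_{m<k}R_m(t_n')}\le\frac{y_k}{y_{k-1}}\le1-c'.
\]
Thus $\sum_{m\ge k}R_m(t_n')\le(1-c')/(2-c')<1/2$, and $\|R(t_n')-\nu(t_n')\|$ stays away from $0$.
\end{proof}

\begin{no}
Condition \eqref{cond} holds if $\alpha_*>0$, and also if $\alpha_{n+1}/\alpha_n\to1$. It fails for $\alpha_n=2^{-n}$, where $\Delta_n=2$. For these orders $R(t)$ approximates the law of the queue and $\nu(t)$ does not.
\end{no}

\subsection{Mean and variance}

For constant rates, part (b) of Theorem \ref{main} is uniform over a range of states that carries almost all the mass. This is enough to obtain the first two moments. Let $M(t)$ and $V(t)$ be the mean and the variance of the law $R(t)$.

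\begin{teo}\label{mom}
Consider constant rates satisfying \eqref{stable}, any orders in $(0,1]$, and any $i\geq0$. If $n_t=o(\log t)$ then, as $t\to\infty$,
\begin{equation}\label{unif}
\max_{0\le n\le n_t}\Big|\frac{P^\alpha_{i,n}(t)}{R_n(t)}-\frac1{\Gamma(1+\alpha_*-\alpha_n)}\Big|\to0.
\end{equation}
Moreover $M(t)=o(\log t)$, and
\[
\E_i[X^\alpha_t]=(1+o(1))M(t)+o(1),\qquad \mathrm{Var}_i(X^\alpha_t)=(1+o(1))V(t)+o(1).
\]
\end{teo}

\begin{proof}
Formula \eqref{G} continues $G_k$ to $\Omega$, where \eqref{Kexp} and \eqref{r} remain valid by the identity theorem. By \eqref{i1}, on $\mathcal D$ we have $|r_k(s)|\le\lambda\,\E_k\int_0^{\zeta_k}e^{\sqrt b\,u}\one_{\{X_u=k\}}du$. This bound does not depend on $k\geq1$, and it tends to $\rho$ as $b\downarrow0$. We may therefore choose $b$ so that $|r_k|\le\rho_1$ on $\mathcal D$, with $\rho<\rho_1<1$ and $\mu\rho_1^2<\lambda$. For $s,s'\in\mathcal D$, \eqref{r} gives
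\[
r_k(s)-r_k(s')=\frac{r_k(s)r_k(s')}\lambda\big[(s')^{\alpha_k}-s^{\alpha_k}+\mu(r_{k+1}(s)-r_{k+1}(s'))\big].
\]
Hence $\sup_k|r_k(s)-r_k(s')|\le C\sup_k|s^{\alpha_k}-(s')^{\alpha_k}|$. For $z\in\gamma_t$ and $0<a\le1$,
\[
|(z/t)^a-t^{-a}|\le4|z|\,at^{-a}\le4|z|/\log t.
\]
By \eqref{r}, \eqref{rb} and the bound $|\lambda+s^{\alpha_0}|\ge\lambda/2$ on $\Omega$, it follows that
\begin{equation}\label{ratio}
\Big|\frac{K_{0,n}(z/t)}{z^{\alpha_n}K_{0,n}(1/t)}-1\Big|\le\exp\Big(\frac{C(n+1)|z|}{\log t}\Big)-1.
\end{equation}
For $s\in\mathcal D$ with $|s|\le2b$ we also have $|r_k(s)|\ge\lambda/(\theta+1+\mu)$. Comparing \eqref{Kexp} with \eqref{r} then shows that $|K_{i,n}(s)|\le C|K_{0,n}(s)|$, with $C$ independent of $n$. By \eqref{regen} and \eqref{Kb}, the quotient $H_{i,n}(s)/H_{0,n}(s)$ is bounded there and tends to $1$ as $s\to0$, uniformly in $n$.

Together with \eqref{lim} and \eqref{ratio}, this shows that $H_{i,n}(z/t)/R_n(t)-z^{\alpha_n-\alpha_*}\to0$ for each $z\in\gamma$, uniformly in $n\le n_t$. For large $t$ this difference has modulus at most $C|z|e^{|z|/4}$ on $\gamma_t$, by \eqref{small} and \eqref{ratio}. Finally, $R_n(t)\ge K_{0,n}(1/t)\ge t^{-1-o(1)}$ for $n\le n_t$, by \eqref{rb}. So \eqref{unif} follows from \eqref{key} and \eqref{hankel}.

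For the moments, define $\omega(t)$ by $e^{\omega(t)}=\bar\tau t^{-\alpha_*}/\kappa(1/t)$. By \eqref{kb}, $0\le\omega(t)=o(\log t)$. Take $n_t:=((1+\omega(t))\log t)^{1/2}$. Then $n_t=o(\log t)$ and $\omega(t)+\log\log t=o(n_t)$. The bounds above give $|H_{i,n}(z/t)|\le C|z|\rho_1^ne^{\omega(t)}$ on $\gamma_t$, for all $n$. Therefore
\[
R_n(t)\le C\rho_1^ne^{\omega(t)},\qquad P^\alpha_{i,n}(t)\le C\rho_1^ne^{\omega(t)}+Ce^{-ct}.
\]
For $n>t^2$ we replace the second bound by $P^\alpha_{i,n}(t)\le\PP_i(T_{n-i}\le t)\le e^t(\theta/(\theta+1))^{n-i}$. We obtain
\[
\sum_{n>n_t}(n+\log t)^2\big(P^\alpha_{i,n}(t)+R_n(t)\big)\to0.
\]
In particular $M(t)\le n_t+o(1)=o(\log t)$. By \eqref{two} and \eqref{kb}, the states with $\alpha_n>\alpha_*+\varepsilon$ have mass $O(t^{-\varepsilon/2})$ under $R(t)$. The function $1/\Gamma$ is continuous on $[0,1]$ and equals $1$ at $1$. So \eqref{unif} implies that, for any weights $0\le\varphi_t(n)\le(n+\log t)^2$,
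\[
\sum_n\varphi_t(n)|P^\alpha_{i,n}(t)-R_n(t)|\le o(1)\sum_n\varphi_t(n)R_n(t)+o(1).
\]
The choice $\varphi_t(n)=n$ gives the mean. The choices $|n-M(t)|$ and $(n-M(t))^2$ give
\[
|\E_i[X^\alpha_t]-M(t)|\le o(1)\sqrt{V(t)}+o(1),\qquad\E_i[(X_t^\alpha-M(t))^2]=(1+o(1))V(t)+o(1),
\]
and the variance follows.
\end{proof}

\subsection{Growth of the number of customers}

By Theorem \ref{mom}, the mean number of customers is $o(\log t)$ for every choice of orders. We now determine which lower bounds can be achieved at all large times.

\begin{teo}\label{test}
Consider constant rates satisfying \eqref{stable} and any $i\geq0$. Let $g:[1,\infty)\to[0,\infty)$ be nondecreasing. There is a sequence of orders in $(0,1]$ such that
\[
\PP_i\big(X^\alpha_t\ge g(\log t)\big)\to1\qquad\text{as }t\to\infty
\]
if and only if $\int_1^\infty g(L)L^{-2}dL<\infty$. In that case the orders can be taken decreasing and in $[1/2,1]$.
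\end{teo}

\begin{proof}
Write $t=e^L$ and $a:=\log(1/\rho)$. Suppose that such orders exist, and let $U_L:=\{n:n\ge g(L)\}$. Since $y_n$ is nonincreasing in \eqref{tilt}, the law $\nu(t)$ gives at least as much mass to $U_L$ as $R(t)$ does. By Theorem \ref{main}, this mass is at least $1/2$ for large $L$. On the other hand $\pi(U_L)\le e^{-ag(L)}$. The log-sum inequality, applied to $U_L$ and its complement, gives for large $L$
\[
I(L):=\sum_n\nu_n(t)\log\frac{\nu_n(t)}{\pi_n}\ge\frac a2\,g(L)-\log2.
\]
Let $\Lambda(L):=\log Z(e^L)$, so that $-L\le\Lambda(L)\le0$. Differentiating the series for $Z$ gives the usual identity $I(L)=L\Lambda'(L)-\Lambda(L)$ for the relative entropy in an exponential family. Hence
\[
\int_1^x\frac{I(L)}{L^2}dL=\frac{\Lambda(x)}x-\Lambda(1)\le1\qquad\text{for all }x>1.
\]
As $I\ge0$, the integral of $g(L)/L^2$ converges.

Conversely, suppose that it converges, and let $\tilde g(L):=g(L)+\sqrt L$. Choose $L_*\ge1$ such that $2a\int_{L_*}^\infty(\tilde g(L)+1)L^{-2}dL\le1/2$. For $k,n\ge0$ define
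\[
L_k:=\inf\{L\ge L_*:\tilde g(L)>k\},\qquad\alpha_n:=\frac12+2a\sum_{k\ge n}\frac1{L_k}.
\]
These orders decrease, and they lie in $[1/2,1]$ because
\[
\sum_{k\ge0}\frac1{L_k}=\int_{L_*}^\infty\#\{k:L_k<L\}\frac{dL}{L^2}\le\int_{L_*}^\infty\frac{\tilde g(L)+1}{L^2}\,dL.
\]
If $L\ge L_*$ and $n<\tilde g(L)$, then $L_n\le L$, so $\nu_{n+1}(t)/\nu_n(t)=\rho e^{2aL/L_n}\ge1/\rho$. It follows that $\nu_n(t)\le\rho^{\tilde g(L)-n}$ for these $n$, and
\[
\sum_{n<g(L)}\nu_n(t)\le\frac{\rho^{\sqrt L}}{1-\rho}\to0.
\]
Part (c) of Theorem \ref{main} completes the proof.
\end{proof}

\begin{no}
However large the catastrophe rate is, and for any $\varepsilon>0$, suitable orders make $X_t^\alpha$ exceed $\log t/(\log\log t)^{1+\varepsilon}$ with probability tending to one. No orders do this for $\log t/\log\log t$.
\end{no}

\section{Conclusion}

The state probabilities found in \cite{sr} for constant rates and one fractional order extend to non-explosive state-dependent rates and to every sequence of orders in $(0,1]$. Under the moment condition \eqref{hyp}, they are approximated in total variation by the law obtained from the continued fractions at $s=1/t$. The queue then has a limit law only when a smallest order exists. For a positive recurrent $M/M/1$ queue with catastrophes, condition \eqref{cond} decides whether the continued fractions can be dropped. In that case we also obtained the first two moments at large times and an integral test for the growth of the queue. All the large-time results concern a fixed initial state and a fixed sequence of orders, and we have not estimated the speed of convergence.

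\end{document}
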